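\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\Uad}{U_{\mathrm{ad}}}

\title{Joint chance state constraints without sampling:\\ collapse of the spherical-radial decomposition for smooth Gaussian states, and optimal controls at high reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

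\begin{abstract}
We study optimal control problems in which a Gaussian state on a $d$-dimensional region must stay below a bound everywhere, with probability $p$ close to one. Suppose that the standardized state is of class $C^{1,\gamma}$ in mean square and satisfies two rank conditions. We prove that the spherical-radial decomposition then collapses onto the physical domain: whatever the stochastic dimension, the failure probability is asymptotic to a $d$-dimensional integral of a chi tail with $d+1$ degrees of freedom. With $L=\log(1/(1-p))$, the relative error is $O((\log L/L)^\gamma)$, uniformly over all bounds and mean states that meet the individual chance constraints. The exponent is optimal. A companion convex constraint implies the joint chance constraint for every $p>1/2$ and asymptotically gives away none of the admissible risk. For linear equations, strongly convex costs and a Slater control of cost $O(L)$, a convex program with $O(L^{3d/2})$ deterministic rays recovers the optimal control with absolute error $O((\log L/L)^{\gamma/2})$, although the control grows like $\sqrt L$. We verify the assumptions for two linear elliptic problems, in one of them away from the Dirichlet boundary. For a bilinear problem with nonnegative controls, we prove the formula on bounded sets of controls and identify the leading term of the optimal controls as $p\to1$.
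\end{abstract}

\tableofcontents

\section{Introduction}

A joint chance state constraint involves a continuum of inequalities and, usually, infinitely many random variables. It is commonly treated by sampling, which becomes expensive when failures are rare, or by a conservative convex substitute. Henrion, Stadler and Wechsung \cite{HSW} sample by the spherical-radial decomposition (SRD). They show that its advantage over plain Monte Carlo grows as the safe set expands, and that elliptic smoothing lowers the effective stochastic dimension. At the end of their bilinear study, they ask how optimal controls behave as the probability level increases and how they can be approximated accurately.

We show that high reliability and smoothing together remove the need for sampling. At high levels, one ray for each point of the physical domain is enough, and the effective stochastic dimension is $d+1$.

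\subsection{Problem statement}

Let $\D\subset\R^d$ be a bounded domain, $T\subset\overline\D$ a nonempty compact set, and $\Uad$ a closed convex subset of a Hilbert space. A control $u$ produces the state $y^u=y_0^u+X$. Here $y_0^u$ is the mean and $X$ is a centered Gaussian field with continuous paths, which does not depend on $u$ if the governing equation is linear. For $1/2<p<1$ we consider
\begin{equation}\label{eq:P}
\min_{u\in\Uad}\J(u)\quad\text{subject to}\quad
\varphi(u):=\PP\big(y^u(x)\le\bar y(x)\text{ for all }x\in T\big)\ge p .
\end{equation}
Write $X=\sigma Z$, where $Z$ has unit variance, and define the \emph{barrier} $b^u=(\bar y-y_0^u)/\sigma$. Where $\sigma=0$, we assume that the bound holds for every control and put $b^u=\infty$. Then $1-\varphi(u)=Q(b^u)$ with
\[
Q(b):=\PP\big(Z(x)>b(x)\text{ for some }x\in T\big).
\]
Let $\beta_p=\Phi^{-1}(p)$ be the standard normal quantile, so that $\beta_p^2\sim2L$ with $L=\log(1/(1-p))$. The individual chance constraints read $b^u\ge\beta_p$. They are necessary for $\varphi(u)\ge p$.

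If the noise has $K$ modes, the SRD writes $Q(b)$ as an average over $\mathbb S^{K-1}$. The integrand is the tail of the chi distribution with $K$ degrees of freedom, evaluated where a ray leaves the safe set. Our approximation has the same form:
\begin{equation}\label{eq:R}
R(b):=\frac1{|\Sd|}\int_O\bar F\big(\rho_b(z)\big)\,j(z)\,dz,
\qquad
\rho_b(z):=\inf_{x\in T,\ c(x,z)>0}\frac{b(x)}{c(x,z)} .
\end{equation}
Here $\bar F$ is the tail of the chi distribution with $d+1$ degrees of freedom, $O$ is a neighborhood of $T$ to which $Z$ is extended, $c(x,z)=\E Z(x)Z(z)$, and $j=(\det\operatorname{Cov}\nabla Z)^{1/2}$. The number $\rho_b(z)$ is the radial function of the SRD along the ray $t\mapsto t\,c(\cdot,z)$, which is the conditional mean of $Z$ given $Z(z)=t$.

The optimal barrier changes with $p$, and its shape is not known in advance. To use \eqref{eq:R} in \eqref{eq:P}, we therefore need an error bound that holds for all barriers at once.

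\subsection{Related literature}

For chance constraints in general we refer to \cite{Prekopa}, and for the SRD and its use in optimal control to \cite{vAH,GH,HSW}. Wang and Stadler \cite{WS} prove that the variance advantage of the SRD fades as redundant stochastic dimensions are added. They propose a hybrid estimator for infinite-dimensional noise, which still relies on sampling. Importance sampling estimates a high excursion probability of a given field efficiently \cite{ABL}.

Conservative convex approximations, including those of Bernstein type, are developed in \cite{NS}. Tong, Subramanyam and Rao \cite{TSR} avoid sampling by expanding at a single dominating point. For a constant barrier $\beta$ on a set with interior points, \eqref{eq:R} exceeds the failure probability at a single point by a factor of order $\beta^d$. In finite dimensions, Blanchet, Jorritsma and Zwart \cite{BJZ} and Deo and Murthy \cite{DM} find the leading order of optimal costs or decisions as $p\to1$. In our setting, a statement of that kind determines the optimal control up to $o(\sqrt L)$. We determine it up to $o(1)$.

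The closest probabilistic results are the tube and Euler characteristic formulas \cite{Sun,AT}, extended to inhomogeneous variance in \cite{KTT,Cheng}. For a constant barrier, the part of \eqref{eq:R} over $T$ is the leading term of the tube formula. Those results are more accurate than ours for large multiples of a fixed smooth barrier. However, they involve derivatives of the barrier, and their error terms depend on it. Localization for high excursions goes back to the double sum method \cite{Piterbarg}; see \cite{CL} for slowly varying barriers and \cite{AP} for index sets that are not locally convex. The local picture behind \eqref{eq:R} is Smith's max-stable process \cite{Smith}, which is a limit of maxima of smooth Gaussian fields \cite{KSH}. What we add is a formula that is uniform over all barriers and convex in the barrier, together with its consequences for optimal controls.

\subsection{Contributions, limitations and overview}

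Our \emph{contributions} are the following. The first three use the smoothness and rank conditions of Assumption~\ref{ass}.
(1) We prove $R(b)/Q(b)=1+O((\log L/L)^\gamma)$ uniformly over all $b\ge\beta_p$. No regularity of $b$ or $T$ is needed, and the noise may be infinite-dimensional (Theorem~\ref{thm:main}).
(2) We construct a deterministic convex constraint that implies $Q(b)\le1-p$ for every $p>1/2$, and that is implied by $Q(b)\le(1-o(1))(1-p)$ as $p\to1$ (Theorem~\ref{thm:safe}). The first implication needs only a mean square Lipschitz field.
(3) For linear equations, strongly convex costs and a Slater control of cost $O(L)$, both constraints give the optimal control and the optimal cost with absolute errors that tend to zero (Theorem~\ref{thm:control}).
(4) For the bilinear problem of Example~\ref{ex:bil}, the formula holds uniformly on bounded sets of controls (Theorem~\ref{thm:bil}). For fixed noise, the rescaled optimal controls converge in $L^2$ to the standard deviation of the source divided by the bound (Theorem~\ref{thm:limit}).

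There are also \emph{limitations}.
(1) The state must be Gaussian for each control.
(2) The asymptotic constants are not explicit, and the errors decay only like a power of $L$. We do not study spatial discretization or report computations.
(3) In Example~\ref{ex:neu}, the set $T$ must avoid the Dirichlet boundary.
(4) For the bilinear problem, we do not prove that minimizers of the approximate problem converge.

As an \emph{overview}, Section~\ref{sec:srd} proves the formula and Section~\ref{sec:safe} treats the safe constraint. Section~\ref{sec:control} applies both to \eqref{eq:P}. Sections~\ref{sec:lin} and~\ref{sec:bil} deal with the examples, and the appendix contains two auxiliary lemmas.

\subsection{Examples}

In the first two examples, $\Uad=L^2(\D)$, the bound $\bar y\ge0$ is continuous, $f,y_d\in L^2(\D)$, $\alpha>0$, and
$\J(u)=\frac12\E\|y^u-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2$.

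\begin{example}[Uncertain source]\label{ex:src}
Let $d\le3$, let $\partial\D$ be smooth, and let $T=\overline\D$. The state solves
\[
-\Delta y=f+u+\xi\ \text{ in }\D,\qquad y=0\ \text{ on }\partial\D,
\]
where $\xi$ is the restriction of a centered Mat\'ern field of smoothness $\nu_0>0$. This is the model equation of \cite{GH} with infinite-dimensional noise.
\end{example}

\begin{example}[Uncertain Neumann data]\label{ex:neu}
As in the linear experiments of \cite{HSW}, let $\D=(0,1)^2$ and $-\Delta y=f+u$. We impose $\partial_ny=\xi$ on the side $x_1=0$ and $y=0$ on the other sides. The field $\xi$ is centered Gaussian with covariance $4(-\partial_{x_2x_2})^{-1}$, taken with Dirichlet end conditions. The set $T$ is any compact subset of $[0,1)\times(0,1)$.
\end{example}

\begin{example}[Bilinear control]\label{ex:bil}
Let $d\le3$, let $\D$ be convex or smooth, and let $T=\overline\D$. We minimize $\frac12\|u-u_0\|^2_{L^2}$ over $0\le u\in L^2(\D)$, with
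\[
-\Delta y+uy=f+\tau\xi\ \text{ in }\D,\qquad y=0\ \text{ on }\partial\D .
\]
Here $u_0\in L^2(\D)$, $f\in L^\infty(\D)$, and $\tau,\bar y>0$ are constants. The centered Gaussian field $\xi$ has continuous paths on $\overline\D$, and its Cameron--Martin space contains $C_c^\infty(\D)$. The squared inverse elliptic covariance used in \cite{HSW} is of this type.
\end{example}

\subsection{Notation glossary}

We view Gaussian fields as maps into a Hilbert space $\HH\subset L^2(\Omega)$ of centered Gaussian variables, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Derivatives are taken in $\HH$, and we use versions with continuous paths. The Cameron--Martin space of $\xi$ consists of the functions $\langle\xi(\cdot),\zeta\rangle$, $\zeta\in\HH$. We put $\bar\Phi=1-\Phi$, $\inf\emptyset=\infty$ and $\bar F(\infty)=0$. Distances on $\Sd\subset\R^{d+1}$ are Euclidean. In Sections~\ref{sec:srd} and~\ref{sec:safe}, the constants $C$ and the meaning of ``large'' and ``small'' depend only on $d,\gamma,\Lambda$ from Assumption~\ref{ass}.

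We use three standard facts about centered Gaussian fields \cite[Chapter~2]{AT}. At fixed variances, increasing all distances $\|Z(x)-Z(z)\|$ does not decrease $Q(b)$ (Slepian). Increasing all distances does not decrease the expected supremum (Sudakov--Fernique). If all variances are at most $s^2$, the supremum exceeds its mean by $t>0$ with probability at most $e^{-t^2/(2s^2)}$ (Borell--TIS).

\section{Collapse of the spherical-radial decomposition}\label{sec:srd}

\subsection{General setting}

No differential equation is involved in this section or the next.

\begin{assumption}\label{ass}
Let $0<\gamma\le1$, $\Lambda\ge1$ and $\operatorname{diam}T\le\Lambda$. The field $Z$ extends to a $C^1$ map from $O=\{z:\operatorname{dist}(z,T)<1/\Lambda\}$ into the unit sphere of $\HH$, and for all $x,z\in O$,
\[
\Lambda^{-1}|x-z|\le\|Z(x)-Z(z)\|\le\Lambda|x-z|,\qquad
\|Z'(x)-Z'(z)\|\le\Lambda|x-z|^\gamma .
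\]
\end{assumption}

By Lemma~\ref{lem:rank}, this holds for some $\Lambda$ if $Z=Y/\|Y\|$, where $Y$ is $C^{1,\gamma}$ near $T$ and
\begin{itemize}
\item[(R1)] $Y(x)$ and $Y(z)$ are linearly independent for distinct $x,z\in T$;
\item[(R2)] $Y(x),\partial_1Y(x),\dots,\partial_dY(x)$ are linearly independent for $x\in T$.
\end{itemize}
Condition (R1) is the one used in \cite{HSW} to verify the rank-2 constraint qualification, and (R2) is its infinitesimal form. Two-sided bounds fit as well: take two disjoint translates of $T$ carrying $Z$ and $-Z$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. There are $C$ and $\beta_0$, depending only on $d,\gamma,\Lambda$, such that every function $b:T\to(0,\infty]$ with $\beta:=\inf_Tb\in[\beta_0,\infty)$ satisfies
\[
|R(b)-Q(b)|\le C\,\delta(\beta)\,Q(b),\qquad \delta(\beta):=\Big(\frac{\log\beta}{\beta^2}\Big)^{\gamma}.
\]
\end{theorem}

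Since $b$ may be infinite, the theorem covers every subset of $T$ with the same constant. In particular, it covers every grid of constraint points.

Arbitrary barriers cause no measurability problem. The function $\rho_b$ is upper semicontinuous. Moreover, choose a countable set of points $x$ for which $(x,b(x))$ is dense in the finite part of the graph of $b$. A continuous function exceeds $b$ somewhere if and only if it does so on this set. Hence $Q(b)$ is the supremum of the failure probabilities over finite subsets of $T$.

We will use the formula
\begin{equation}\label{eq:F}
\frac{\bar F(t)}{|\Sd|}=(2\pi)^{-\frac{d+1}2}\int_t^\infty s^de^{-s^2/2}\,ds\ \ge\ (2\pi)^{-\frac{d+1}2}\,t^{d-1}e^{-t^2/2}.
\end{equation}
It shows that $\bar F$ is convex on $[\sqrt d,\infty)$ and that, for large $t$,
\begin{equation}\label{eq:hazard}
\bar F(t)\le Ct^{d-1}e^{-t^2/2},\qquad t/2\le-\bar F'(t)/\bar F(t)\le t .
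\end{equation}

\subsection{Localization and comparison with a sphere}

For large $\beta$ we put $a=6\Lambda\sqrt{7d+4}$ and
\begin{equation}\label{eq:scales}
r=\frac{a\sqrt{\log\beta}}\beta,\qquad
t_*=\beta\Big(1+\frac{r^2}{8\Lambda^2}\Big),\qquad
\eta=\beta^{-d-2}\,\bar\Phi(\beta).
\end{equation}
The first lemma shows that violations are confined to sets of diameter $r$.

\begin{lemma}\label{lem:loc}
For large $\beta$ the following hold.
\begin{itemize}
\item[(i)] The set $\{x\in T:Z(x)>\beta\}$ has diameter greater than $r$ with probability at most $\eta$.
\item[(ii)] $\bar F(t_*)\le\eta$.
\item[(iii)] If unit vectors $v,w$ in a Hilbert space satisfy $t\langle v,w\rangle>\beta$ with $0<t\le t_*$, then $\|v-w\|<r/(2\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take a $\beta^{-3}$-net in $T$ with at most $C\beta^{3d}$ points. Within distance $\beta^{-3}$ of a net point $x_0$, the field $Z-Z(x_0)$ has standard deviation at most $\Lambda\beta^{-3}$. Its expected supremum there is at most $\Lambda\sqrt d\,\beta^{-3}$, by Sudakov--Fernique comparison with a linear field. By Borell--TIS, it exceeds $1/\beta$ with probability at most $e^{-\beta^4/C}$.

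If this happens at no net point, the event in (i) gives two net points at distance at least $r/2$ where $Z>\beta-1/\beta$. The average of $Z$ at two such points has variance at most $1-r^2/(16\Lambda^2)$. It therefore exceeds $\beta-1/\beta$ with probability at most
\[
\exp\Big(-\tfrac12(\beta^2-2)\big(1+\tfrac{r^2}{16\Lambda^2}\big)\Big)\le C\beta^{-7d-4}e^{-\beta^2/2}.
\]
Sum over at most $C\beta^{6d}$ pairs and use $\bar\Phi(\beta)\ge e^{-\beta^2/2}/(C\beta)$.

(ii) By \eqref{eq:hazard}, $\bar F(t_*)\le C\beta^{d-1-a^2/(8\Lambda^2)}e^{-\beta^2/2}$.

(iii) We have $\|v-w\|^2=2-2\langle v,w\rangle<2(t_*-\beta)/t_*\le r^2/(4\Lambda^2)$.
\end{proof}

Next we place the local geometry of $Z$ between two pieces of a sphere with almost equal volume.

\begin{lemma}\label{lem:chart}
Let $x_0\in T$ and $B=B(x_0,s)$ with $s$ small. There are injective $C^1$ maps $\psi:B\to\R^d$ and $\pi_\pm:B\to\Sd$, all with Jacobian $(1+O(s^{2\gamma}))j$, such that $|\psi|\le1$ and, for $x,z\in B$,
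\begin{equation}\label{eq:order}
|\pi_-(x)-\pi_-(z)|\le\|Z(x)-Z(z)\|\le|\psi(x)-\psi(z)|\le|\pi_+(x)-\pi_+(z)| .
\end{equation}
If $\overline B(x,r)\subset B$, then $\psi(B(x,r))$ contains all points of $\R^d$ at distance less than $r/\Lambda$ from $\psi(x)$. The same holds for $\pi_+$ in $\Sd$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the range of $Z'(x_0)$, which we identify isometrically with $\R^d$. Put $\psi_0=P(Z-Z(x_0))$. Since $(I-P)Z'(x_0)=0$, we have $\|(I-P)Z'\|\le\Lambda s^\gamma$ on $B$. Hence
\[
\|(I-P)(Z(x)-Z(z))\|\le\Lambda^2s^\gamma\|Z(x)-Z(z)\|,
\]
and Pythagoras' theorem gives
\[
(1-Cs^{2\gamma})\|Z(x)-Z(z)\|\le|\psi_0(x)-\psi_0(z)|\le\|Z(x)-Z(z)\| .
\]
On $\{|v|\le2\Lambda s\}$, the lift $\iota(v)=(v,\sqrt{1-|v|^2})$ multiplies distances by a factor in $[1,1+Cs^2]$. For a sufficiently large constant $C_1$, the maps
\[
\psi=(1+C_1s^{2\gamma})\psi_0,\qquad \pi_\pm=\iota\big((1\pm C_1s^{2\gamma})\psi_0\big)
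\]
therefore satisfy \eqref{eq:order}. Each reproduces the distances $\|Z(x)-Z(z)\|$ up to a factor $1+O(s^{2\gamma})$. This gives injectivity and, letting $z\to x$, the claim on Jacobians.

The maps $\psi$ and $\pi_+$ are open. They send $\partial B(x,r)$ to points at distance at least $r/\Lambda$ from the image of $x$. So the image of $B(x,r)$ meets the open ball or cap of radius $r/\Lambda$ in a nonempty set that is relatively open and closed. By connectedness, it contains that ball or cap.
\end{proof}

We now write $R$ as the measure of a failure event. On $(0,\infty)\times O$ define
\[
d\nu=(2\pi)^{-\frac{d+1}2}\,t^de^{-t^2/2}\,j(z)\,dt\,dz,
\]
and consider the violation sets
\[
V=\{x\in T:Z(x)>b(x)\},\qquad \tilde V(t,z)=\{x\in T:t\,c(x,z)>b(x)\}.
\]
For $A\subset T$ let $Q_A=\PP(V\cap A\ne\emptyset)$ and $R_A=\nu(\tilde V\cap A\neq\emptyset)$. Then $Q_T=Q(b)$ and $R_T=R(b)$. With $\beta=\inf b$, Lemma~\ref{lem:loc} gives
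\begin{equation}\label{eq:nuloc}
\nu(t>t_*)\le C\eta,\qquad \tilde V(t,z)\subset B(z,r/2)\quad\text{for }t\le t_* .
\end{equation}

\begin{lemma}\label{lem:local}
If $\beta$ is large, $x_0\in T$ and $A\subset T\cap\overline B(x_0,2r)$, then $|Q_A-R_A|\le Cr^{2\gamma}R_A+C\eta$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:chart} with $s=4r$. Let $\zeta$ be standard Gaussian in $\R^{d+1}$ and put
\[
G_\pm=\PP\big(\zeta\cdot\pi_\pm(x)>b(x)\text{ for some }x\in A\big).
\]
By \eqref{eq:order},
\begin{equation}\label{eq:corr}
\pi_+(x)\cdot\pi_+(z)\le c(x,z)\le\pi_-(x)\cdot\pi_-(z),
\end{equation}
so Slepian's inequality yields $G_-\le Q_A\le G_+$.

We evaluate $G_\pm$ by the SRD in $\R^{d+1}$. The injective maps $(t,z)\mapsto t\pi_\pm(z)$ pull the standard Gaussian measure back to $(1+O(r^{2\gamma}))\nu$ on $(0,\infty)\times B$.

Suppose that $t\,v\cdot\pi_+(x)>b(x)$ with $v\in\Sd$, $x\in A$ and $t\le t_*$. By Lemmas~\ref{lem:loc}(iii) and~\ref{lem:chart}, $v=\pi_+(z)$ for some $z\in B$. Then \eqref{eq:corr} gives $t\,c(x,z)>b(x)$. Thus
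\[
G_+\le(1+Cr^{2\gamma})R_A+\eta .
\]
Conversely, suppose that $t\,c(x,z)>b(x)$ with $x\in A$ and $t\le t_*$. Then $z\in B$ by \eqref{eq:nuloc}, and $t\,\pi_-(z)\cdot\pi_-(x)>b(x)$ by \eqref{eq:corr}. Thus $G_-\ge(1-Cr^{2\gamma})R_A-C\eta$.
\end{proof}

The barrier enters this argument only through inclusions of events, which is why it needs no regularity. It remains to join the local estimates without a loss at the interfaces.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A grid of cubes of diameter $r$ divides $T$ into nonempty disjoint sets $T_1,\dots,T_n$, with $n\le C\beta^d$. Choose $x_k\in T_k$ and put
\[
B_k=T\cap\overline B(x_k,2r),\qquad A_k=B_k\cap(T_1\cup\dots\cup T_{k-1}).
\]
Every set $E\subset T$ of diameter at most $r$ satisfies
\begin{equation}\label{eq:tele}
\mathbf 1_{E\ne\emptyset}=\sum_{k=1}^n\big(\mathbf 1_{E\cap(A_k\cup T_k)\ne\emptyset}-\mathbf 1_{E\cap A_k\ne\emptyset}\big).
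\end{equation}
Indeed, if $E$ meets $T_k$, then $E\subset B_k$. So the $k$th term equals one exactly when $T_k$ is the first piece that $E$ meets. For an arbitrary $E$, both sides lie in $[0,n]$.

Integrate \eqref{eq:tele} with $E=V$ and with $E=\tilde V$. By Lemma~\ref{lem:loc}(i) and \eqref{eq:nuloc},
\[
Q(b)=\sum_k(Q_{A_k\cup T_k}-Q_{A_k})+O(n\eta),\qquad
R(b)=\sum_k(R_{A_k\cup T_k}-R_{A_k})+O(n\eta).
\]
A set of diameter at most $r$ meets at most $C$ of the $B_k$, so $\sum_kR_{B_k}\le CR(b)+Cn\eta$. Applying Lemma~\ref{lem:local} to each term gives
\[
|Q(b)-R(b)|\le Cr^{2\gamma}R(b)+Cn\eta .
\]
Finally, $r^{2\gamma}=a^{2\gamma}\delta(\beta)$ and $n\eta\le C\beta^{-2}\bar\Phi(\beta)\le C\beta^{-2}Q(b)$. Hence $|Q-R|\le C\delta(\beta)(Q+R)$, which proves the claim for large $\beta$.
\end{proof}

\begin{example}[The exponent is optimal]
Let $d=1$, $T=\{0\}$ and $b(0)=\beta$. With independent standard normal $\zeta_i$, put
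\[
Z(z)=\zeta_1\cos z+\sin z\,\big(\zeta_2\cos|z|^\gamma+\zeta_3\sin|z|^\gamma\big).
\]
Assumption~\ref{ass} holds for large $\Lambda$, and $j(z)^2=1+\gamma^2|z|^{2\gamma-2}\sin^2z$. By \eqref{eq:R} and polar coordinates in the plane,
\[
R(b)=\frac1{2\pi}\int_Oe^{-\beta^2/(2\cos^2z)}j(z)\,dz,\qquad
Q(b)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-\beta^2/(2\cos^2z)}\,dz .
\]
Substituting $z=s/\beta$ shows that $\beta^{2\gamma}(R/Q-1)\to\frac12\gamma^2\E|\zeta_1|^{2\gamma}>0$. Only the logarithm in Theorem~\ref{thm:main} could be removed.
\end{example}

\subsection{Finitely many rays}

Partition $O$ into $N\le Ch^{-d}$ measurable cells $O_i$ of diameter at most $h\le1$, choose $z_i\in O_i$, and set
\[
R_h(b)=\sum_{i=1}^Nm_i\,\bar F\big(\rho_b(z_i)\big),\qquad m_i=\frac1{|\Sd|}\int_{O_i}j\,dz .
\]
The nodes and weights do not depend on $b$.

\begin{proposition}\label{prop:rays}
The functionals $R$ and $R_h$ are convex on $\{b\ge\sqrt d\}$. In the setting of Theorem~\ref{thm:main}, if $h\beta\sqrt{\log\beta}\le1$, then
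\[
|R_h(b)-Q(b)|\le C\big(\delta(\beta)+h\beta\sqrt{\log\beta}\big)Q(b).
\]
\end{proposition}

\begin{proof}
The map $b\mapsto\rho_b(z)$ is concave and $\rho_b\ge\inf b$. Since $\bar F$ is decreasing and convex on $[\sqrt d,\infty)$, convexity follows.

Replacing $\rho_b$ by $\hat\rho=\min(\rho_b,t_*)$ changes $R$ and $R_h$ by at most $C\eta$. Let $|z-z'|\le h$, and note that $h\le r$. If $\rho_b(z)<t_*$, the infimum defining $\rho_b(z)$ can be restricted to points $x$ with $|x-z|<r/2$, by \eqref{eq:nuloc}. For these, $c(x,z)\ge1/2$ and
\[
|c(x,z)-c(x,z')|=\tfrac12\big|\|Z(x)-Z(z)\|^2-\|Z(x)-Z(z')\|^2\big|\le Crh .
\]
Thus $\hat\rho(z')\le\hat\rho(z)+C\beta rh$, and this is trivial if $\rho_b(z)\ge t_*$. By symmetry and \eqref{eq:hazard}, $\bar F(\hat\rho)$ varies on each cell by a factor of at most $\exp(C\beta^2rh)\le1+Ch\beta\sqrt{\log\beta}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

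\section{A convex constraint that is safe at every level}\label{sec:safe}

Theorem~\ref{thm:main} does not certify feasibility at a given $p$. We now construct a variant that does. Let $\phi_1,\dots,\phi_n\ge0$ have sum one on $T$. Let $\psi_k$ map $T_k^+=\{x\in T:\phi_k(x)>0\}$ into $\R^d$, with
\begin{equation}\label{eq:expand}
|\psi_k(x)-\psi_k(z)|\ge\|Z(x)-Z(z)\|\qquad(x,z\in T_k^+).
\end{equation}
If $Z$ is $\Lambda$-Lipschitz in mean square, one may take $n=1$ and $\psi_1(x)=\Lambda x$. With $\lambda=\beta_p$, define the convex functional
\begin{equation}\label{eq:S}
S_p(b)=\Big(\frac{\lambda^2}{2\pi}\Big)^{d/2}\sum_{k=1}^n\int_{\R^d}\sup_{x\in T_k^+}\phi_k(x)\exp\Big(\lambda^2-\lambda b(x)-\frac{\lambda^2}2|\psi_k(x)-v|^2\Big)dv .
\end{equation}

\begin{theorem}\label{thm:safe}
Let $b:T\to(-\infty,\infty]$ be arbitrary.
\begin{itemize}
\item[(i)] Let $Z$ be any centered Gaussian field with unit variance and continuous paths, and let \eqref{eq:expand} hold. For every $p\in(1/2,1)$,
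\[
S_p(b)\le1\quad\Longrightarrow\quad Q(b)\le1-p .
\]
\item[(ii)] Let Assumption~\ref{ass} hold and let $\beta_p$ be large. One can choose $\phi_k,\psi_k$ satisfying \eqref{eq:expand}, independently of $b$, such that
\[
Q(b)\le(1-C\vartheta_p)(1-p)\quad\Longrightarrow\quad S_p(b)\le1,\qquad \vartheta_p:=\delta(\beta_p)^{1/(1+2\gamma)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) It suffices to bound $Q_A$ for a nonempty finite set $A$ on which $b$ is finite. Let $W=\max_A(Z-b)$. Since the $\phi_k$ sum to one,
\[
e^{\lambda^2/2}\,\E e^{\lambda W}\le\sum_k\E\max_{x\in A}\ \phi_k(x)\,e^{\lambda^2-\lambda b(x)}\,e^{\lambda Z(x)-\lambda^2/2}.
\]
Let $\zeta$ be standard Gaussian in $\R^d$. By Lemma~\ref{lem:comp} and \eqref{eq:expand}, the $k$th term does not decrease if its last factor is replaced by $\exp(\lambda\psi_k(x)\cdot\zeta-\lambda^2|\psi_k(x)|^2/2)$. Substituting $\zeta=\lambda v$ and completing the square gives
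\begin{equation}\label{eq:mgf}
e^{\lambda^2/2}\,\E e^{\lambda W}\le S_p(b)\le1 .
\end{equation}

Ehrhard's inequality \cite{Ehrhard} says that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Following an idea of Paouris and Valettas \cite{PV}, we apply it to sublevel sets and take a tangent line. As $W$ is a convex function of a Gaussian vector, $g(t)=\Phi^{-1}(\PP(W\le t))$ is concave. By \eqref{eq:mgf} and Jensen's inequality $\E W<0$, and $W$ is unbounded above. So $g$ is finite near zero. Since $g(t)\to\infty$, there is $m>0$ with $g(t)\le g(0)+mt$ for all $t$.

Thus $W$ stochastically dominates $(\zeta_1-g(0))/m$. With $s=\lambda/m$, we obtain
\[
e^{-\lambda^2/2}\ge\E e^{\lambda W}\ge e^{s^2/2-sg(0)} .
\]
Hence $g(0)\ge(s^2+\lambda^2)/(2s)\ge\lambda$, which means $Q_A\le1-p$.

(ii) We may assume $b\not\equiv\infty$, and the hypothesis implies $b\ge\lambda$. Define $r,t_*,\eta$ by \eqref{eq:scales} with $\beta=\lambda$, and put $\ell=r^{1/(1+2\gamma)}\ge r$. Then $\ell^{2\gamma}$, $r/\ell$ and $\lambda^2r^4$ are all at most $C\vartheta_p$.

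Take the tensor product hat functions of a grid on $\R^d$ whose supports have diameter $\ell$. Let $\phi_k$ be those that do not vanish identically on $T$. They are $C/\ell$-Lipschitz, and there are at most $C\lambda^d$ of them. Choose $x_k\in T_k^+$, and let $\psi_k$ be the map of Lemma~\ref{lem:chart} on $B_k=B(x_k,3\ell)$. These balls have bounded overlap.

For pairs $(x,v)$ with $|\psi_k(x)-v|\ge r/\Lambda$, the exponential in \eqref{eq:S} is at most
$\exp(-\lambda^2r^2/(4\Lambda^2)-\lambda^2(|v|-1)_+^2/4)$.
Their total contribution is therefore at most $C\lambda^{2d-a^2/(4\Lambda^2)}\le\lambda^{-2}$.

For the other pairs, Lemma~\ref{lem:chart} gives $v=\psi_k(z)$ with $z\in B_k$ and $|x-z|<r$. Write $c=c(x,z)\ge1-Cr^2$ and $\hat\rho=\min(\rho_b(z),t_*)$, so that $0\le\hat\rho-\lambda\le\lambda r^2$. We have $\frac12|\psi_k(x)-v|^2\ge1-c$ and $b(x)\ge c\hat\rho$. The exponent in \eqref{eq:S} is thus at most
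\[
-\lambda c(\hat\rho-\lambda)\le\tfrac12(\lambda^2-\hat\rho^2)+C\lambda^2r^4 .
\]
By \eqref{eq:F} and $1-p\le e^{-\lambda^2/2}/(\lambda\sqrt{2\pi})$,
\[
\Big(\frac{\lambda^2}{2\pi}\Big)^{d/2}e^{(\lambda^2-\hat\rho^2)/2}\le\frac{\bar F(\hat\rho)}{|\Sd|\,(1-p)} .
\]
Moreover, $\phi_k(x)\le\phi_k(z)+Cr/\ell$ and $dv\le(1+C\ell^{2\gamma})j(z)\,dz$. Integrating and summing over $k$ gives
\[
S_p(b)\le(1+C\vartheta_p)\,\frac{R(b)+C\eta}{1-p}+\lambda^{-2}.
\]
Since $\eta\le\lambda^{-2}(1-p)$, the claim follows from Theorem~\ref{thm:main}.
\end{proof}

The usual Bernstein argument \cite{NS} would require $\E e^{\lambda W}\le1-p$. The threshold $e^{-\lambda^2/2}$ in \eqref{eq:mgf} is larger by a factor asymptotic to $\sqrt{2\pi}\,\lambda$. This gain is what makes (ii) possible.

\section{Application to the control problem}\label{sec:control}

We return to \eqref{eq:P} with a linear governing equation. Thus $Z$ does not depend on $u$, and for each $x\in T$ the map $u\mapsto b^u(x)$ is either continuous and affine or identically infinite. With $h=\beta_p^{-3}$, and with $S_p$ as in Theorem~\ref{thm:safe}(ii), consider the deterministic convex problems
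\begin{align}
&\min_{u\in\Uad}\J(u)\quad\text{subject to}\quad b^u\ge\beta_p,\quad R_h(b^u)\le1-p,\label{eq:PR}\\
&\min_{u\in\Uad}\J(u)\quad\text{subject to}\quad S_p(b^u)\le1.\label{eq:PS}
\end{align}
Problem \eqref{eq:PR} uses $N=O(L^{3d/2})$ rays, which are computed once. For a node in $\D$, the ray is a column of the state covariance and costs one adjoint and one forward solve. We write $\delta_p=\delta(\beta_p)$, which is of order $(\log L/L)^\gamma$.

\begin{theorem}\label{thm:control}
In this setting, let Assumption~\ref{ass} hold, and let $\J$ be real-valued, lower semicontinuous and $\alpha$-strongly convex. For $\kappa>0$ there are $p_0<1$ and $C$, depending only on $d,\gamma,\Lambda,\kappa$, with the following property. Let $p\ge p_0$, suppose that $\hat u\in\Uad$ satisfies $b^{\hat u}\ge(1+\kappa)\beta_p$, and put
\[
\Gamma=\beta_p^{-2}\big(\J(\hat u)-\min\nolimits_{\Uad}\J\big).
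\]
Then \eqref{eq:P}, \eqref{eq:PR} and \eqref{eq:PS} have unique solutions $u_p$, $u_p^R$ and $u_p^S$, and
\begin{align*}
|\J(u_p^R)-\J(u_p)|+\alpha\|u_p^R-u_p\|^2&\le C\Gamma\delta_p,& 1-\varphi(u_p^R)&\le(1+C\delta_p)(1-p),\\
|\J(u_p^S)-\J(u_p)|+\alpha\|u_p^S-u_p\|^2&\le C\Gamma\vartheta_p,& 1-\varphi(u_p^S)&\le1-p .
\end{align*}
\end{theorem}

\begin{proof}
Put $\varepsilon=1-p$ and
\[
U(q)=\{u\in\Uad:\ b^u\ge\beta_p,\ Q(b^u)\le q\varepsilon\}.
\]
The feasible set of \eqref{eq:P} is $U(1)$. For finite $A\subset T$, the map $u\mapsto Q_A$ is lower semicontinuous, and it has convex sublevel sets by Pr\'ekopa's log-concavity theorem \cite{Prekopa}. So each $U(q)$ is closed and convex. The feasible sets of \eqref{eq:PR} and \eqref{eq:PS} are convex. They are closed because $\rho_{b^u}(z)$ is upper semicontinuous in $u$, and by Fatou's lemma, respectively.

\emph{Step 1.} Each of these two feasible sets, denoted by $\tilde U$, satisfies
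\begin{equation}\label{eq:sandwich}
U(1-\theta)\subset\tilde U\subset U(1+\theta),
\end{equation}
with $\theta=C\delta_p$ for \eqref{eq:PR} and $\theta=C\vartheta_p$ for \eqref{eq:PS}. For \eqref{eq:PS} this is Theorem~\ref{thm:safe}, which even gives $\tilde U\subset U(1)$. For \eqref{eq:PR} it follows from
\[
|R_h(b)-Q(b)|\le C\delta_p\,(Q(b)+\varepsilon)\qquad\text{for all }b\ge\beta_p .
\]
If $\inf b\le2\beta_p$, this is Proposition~\ref{prop:rays}. Otherwise both $R_h(b)$ and $Q(b)$ are at most $C\bar F(2\beta_p)\le\delta_p\varepsilon$. We may assume $\delta_p\le\theta\le1/2$. The bounds on $1-\varphi$ follow from these inclusions.

\emph{Step 2.} By Theorem~\ref{thm:main}, $Q(b^{\hat u})\le C\bar F((1+\kappa)\beta_p)\le\varepsilon$. So $U(1+\theta)$ is nonempty, and $\J$ has a minimizer $u_+$ on it. For $0<s<1$ put $u_s=(1-s)u_++s\hat u$. Let $\rho$ and $\rho_s$ be the radial functions of $u_+$ and $u_s$. By concavity,
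\[
\rho_s\ge(1-s)\rho+s(1+\kappa)\beta_p .
\]
Where $\rho\le(1+\kappa/2)\beta_p$, this gives $\rho_s\ge\rho+s\kappa\beta_p/2$. There, \eqref{eq:hazard} yields $\bar F(\rho_s)\le e^{-s\kappa\beta_p^2/4}\bar F(\rho)$. Elsewhere $\rho_s\ge(1+\kappa/2)\beta_p$, so that $\bar F(\rho_s)=o(\delta_p\varepsilon)$ uniformly. Integrating and using Theorem~\ref{thm:main} twice, we find
\[
Q(b^{u_s})\le\exp\big(C_2\delta_p+\theta-s\kappa\beta_p^2/4\big)\,\varepsilon+\tfrac12\delta_p\varepsilon .
\]
Choose $s=4(C_2+4)\theta/(\kappa\beta_p^2)$, which is less than one for $p$ close to one. Since $e^{-3\theta}\le1-\frac32\theta$ for $0\le\theta\le1/2$, we obtain $u_s\in U(1-\theta)$.

\emph{Step 3.} By \eqref{eq:sandwich}, $u_s$ is feasible for the exact and the approximate problem. Both therefore have unique solutions, which lie in $U(1+\theta)$. If $u$ is either solution, strong convexity and the optimality of $u_+$ give
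\[
\frac\alpha2\|u-u_+\|^2\le\J(u)-\J(u_+)\le\J(u_s)-\J(u_+)\le s\beta_p^2\,\Gamma\le C\Gamma\theta .
\]
The triangle inequality completes the proof.
\end{proof}

The constants do not depend on $\bar y$, on the control operator or on the amplitude of the noise. The Slater condition involves only individual chance constraints, so it is easy to check.

\section{Results for linear governing equations}\label{sec:lin}

We use the following observation here and in the next section. If the scalar functions $\langle Y(\cdot),\zeta\rangle$, $\|\zeta\|\le1$, are bounded in $C^{1,\gamma}$, then $Y$ is $C^{1,\gamma}$ as a map into $\HH$. Indeed, the Riesz theorem defines $Y'$, and the Taylor remainders and H\"older quotients are bounded uniformly in $\zeta$.

\begin{corollary}\label{cor:lin}
Assumption~\ref{ass} holds in Example~\ref{ex:src} for every $0<\gamma<\min(\nu_0,1)$, and in Example~\ref{ex:neu} for $\gamma=1/2$. In both cases, as $p\to1$,
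\[
\|u_p\|_{L^2}\asymp\sqrt L,\qquad
\|u_p^R-u_p\|_{L^2}=O\Big(\big(\tfrac{\log L}L\big)^{\gamma/2}\Big),\qquad
\|u_p^S-u_p\|_{L^2}=O\Big(\big(\tfrac{\log L}L\big)^{\gamma/(2+4\gamma)}\Big).
\]
\end{corollary}

\begin{proof}
In each example, let $w$ solve $-\Delta w=1$ with the homogeneous boundary conditions of that example.

\emph{Example~\ref{ex:src}.} The map $\xi:\overline\D\to\HH$ is $\gamma$-H\"older. By Schauder theory \cite[Chapter~6]{GT}, the functions $\langle X,\zeta\rangle$, $\|\zeta\|\le1$, are bounded in $C^{2,\gamma}(\overline\D)$, and they vanish on $\partial\D$. The function $w$ is smooth, is positive in $\D$, and has nonzero normal derivative. So the quotients $\langle X,\zeta\rangle/w$ are bounded in $C^{1,\gamma}(\overline\D)$. A bounded linear extension operator now extends $Y=X/w$ to a $C^{1,\gamma}$ map near $\overline\D$.

The Cameron--Martin space of $\xi$ is $H^{\nu_0+d/2}(\D)$. For every $g\in C^\infty(\overline\D)$ there is thus $\zeta$ with $\langle\xi,\zeta\rangle=-\Delta(wg)$, and then $\langle Y,\zeta\rangle=g$ on $\overline\D$. Values and gradients of $g$ can be prescribed freely, so (R1) and (R2) hold on all of $\overline\D$.

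\emph{Example~\ref{ex:neu}.} Separation of variables gives $X=\sum_{k\ge1}\zeta_kX_k$, with independent standard normal $\zeta_k$ and
\[
X_k(x)=\frac{2\sqrt2}{(k\pi)^2}\,\frac{\sinh(k\pi(1-x_1))}{\cosh(k\pi)}\,\sin(k\pi x_2).
\]
Since $|\nabla X_k|\le C/k$ and $|\nabla^2X_k|\le C$ on $\overline\D$,
\[
\|X'(x)-X'(z)\|^2\le C\sum_k\min(k^{-2},|x-z|^2)\le C|x-z| .
\]
The formula $X(-x_1,x_2)=2X(0,x_2)-X(x_1,x_2)$ extends $X$ across the Neumann side as a $C^{1,1/2}$ map.

On $[0,1)\times(0,1)$, put $s=\cosh(\pi(1-x_1))>1$ and $t=\cos(\pi x_2)\in(-1,1)$. Up to positive constants, $X_2/X_1$ equals $st$ and $X_3/X_1$ equals $(4s^2-1)(4t^2-1)$. These ratios determine $st$ and $s^2+t^2$, then $s\pm t>0$, and then $x$, smoothly at each step. They therefore define an injective immersion. This gives (R1) and (R2) for $Y=X$.

\emph{Conclusion.} In both examples, $u\mapsto y_0^u$ is continuous from $L^2(\D)$ to $C(\overline\D)$, and $\sigma\le C_3w$ on $T$. In Example~\ref{ex:neu}, both facts follow by even reflection across $x_1=0$. The control $\hat u=-f-2C_3\beta_p$ has mean state $-2C_3\beta_pw$, so $b^{\hat u}\ge2\beta_p$ and $\Gamma=O(1)$. Theorem~\ref{thm:control} gives the error bounds. Finally, $\J(u_p)\le\J(\hat u)$ gives $\|u_p\|\le C\beta_p$. The inequality $b^{u_p}(x)\ge\beta_p$ at one point with $\sigma(x)>0$ gives $\|u_p\|\ge\beta_p/C$.
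\end{proof}

\section{Results for the bilinear control problem}\label{sec:bil}

In Example~\ref{ex:bil}, write $G_u=(-\Delta+u)^{-1}$ and $\sigma_\xi=\|\xi(\cdot)\|$. For $u\ge0$, the maximum principle and $H^2$ regularity give
\begin{equation}\label{eq:Gu}
|G_ug|\le G_0|g|,\qquad \|G_ug\|_{H^2}\le C(1+\|u\|_{L^2})\|g\|_{L^2}.
\end{equation}
The embedding $H^2\subset C(\overline\D)$ is compact. Passing to the limit in the equation, we see that $u_n\rightharpoonup u$ and $g_n\rightharpoonup g$ in $L^2$ imply $G_{u_n}g_n\to G_ug$ uniformly. Consequently,
\begin{equation}\label{eq:weak}
u_n\rightharpoonup u\quad\Longrightarrow\quad\|G_{u_n}-G_u\|_{L^2\to C(\overline\D)}\to0 .
\end{equation}

\subsection{Approximation of the probability function}

The standardized field now depends on $u$, and we write $R^u$ for the corresponding functional \eqref{eq:R}. For $u\in L^2$ the state need not be continuously differentiable. The standardized field is nevertheless of class $C^{1,1/2}$ in the interior.

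\begin{theorem}\label{thm:bil}
In Example~\ref{ex:bil}, fix $M>0$. There are a compact set $T_0\subset\D$ and constants $\Lambda,C,\beta_0$ with the following property. For all $\tau>0$ and all $u\ge0$ with $\|u\|_{L^2}\le M$, Assumption~\ref{ass} holds on $T_0$ with $\gamma=1/2$. If $\beta=\min_{T_0}b^u\ge\beta_0$, then the failure probability on the whole domain satisfies
\[
\Big|\frac{R^u(b^u|_{T_0})}{1-\varphi(u)}-1\Big|\le C\,\frac{\sqrt{\log\beta}}{\beta}.
\]
\end{theorem}

Since the controls are bounded here, large $\beta$ corresponds to small noise.

\begin{proof}
Let $w=G_u1$. It is positive in $\D$ by the strong maximum principle, which applies to $L^2$ potentials for $d\le3$. By \eqref{eq:weak} and weak compactness, $w$ is bounded away from zero on compact subsets of $\D$, uniformly in $u$. It is also uniformly bounded in $H^2\subset W^{1,6}\subset C^{0,1/2}$.

For $g\in L^6(\D)$, the quotient $v=G_ug/w$ solves
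\[
-\nabla\cdot(w^2\nabla v)=wg-G_ug ,
\]
in which the potential no longer appears. The right-hand side lies in $L^6$, so it is the divergence of a $C^{0,1/2}$ vector field. Interior Schauder estimates \cite[Section~8.11]{GT} give
\begin{equation}\label{eq:schauder}
\|G_ug/w\|_{C^{1,1/2}(\D')}\le C(\D',M)\,\|g\|_{L^6}\qquad(\D'\Subset\D).
\end{equation}
Taking $g=\langle\xi,\zeta\rangle$ shows that the maps $Y^u=G_u\xi/w$ are bounded in $C^{1,1/2}$ on compact subsets. By \eqref{eq:weak} and interpolation, they form a compact family in $C^1$ there.

For $\phi\in C_c^\infty(\D)$, the function $g=\phi-2\nabla w\cdot\nabla\phi-w\Delta\phi$ lies in $L^6$ and satisfies $G_ug/w=\phi$. The Cameron--Martin space is dense in $L^6$. By \eqref{eq:schauder}, $\phi$ is therefore a local $C^1$ limit of functions $\langle Y^u,\zeta\rangle$. This proves (R1) and (R2) in $\D$. By Lemma~\ref{lem:rank}, Assumption~\ref{ass} holds on each compact $T_0\subset\D$ with $\Lambda$ independent of $u$ and $\tau$.

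It remains to choose $T_0$. We require it to contain a fixed point $x_0\in\D$. By compactness, $\|G_u\xi(x_0)\|$ is bounded away from zero. Hence $\beta\le b^u(x_0)\le C/\tau$, so $\bar y/(2\tau)\ge c_0\beta$ with $c_0>0$ independent of $T_0$. The function $G_01$ vanishes continuously on $\partial\D$. By \eqref{eq:Gu} we can thus take $T_0$ so large that, outside $T_0$,
\[
|G_uf|\le\bar y/2,\qquad\|G_u\xi(\cdot)\|\le c_0/2 .
\]
A violation outside $T_0$ then requires $G_u\xi>c_0\beta$. Since $\E\sup|G_u\xi|\le C$, Borell--TIS bounds its probability by $e^{-2(\beta-C)^2}\le\beta^{-2}\bar\Phi(\beta)$. Theorem~\ref{thm:main} on $T_0$ completes the proof.
\end{proof}

\subsection{Optimal controls as the probability tends to one}

In the experiments of \cite{HSW}, the computed controls develop growing spikes as $p$ increases from $0.82$ to $0.86$. We show that, for fixed noise and under the bound $u\ge0$, the limiting profile is continuous. The proof is independent of Theorem~\ref{thm:main}.

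\begin{theorem}\label{thm:limit}
In Example~\ref{ex:bil} with $\tau=1$, a global minimizer $u_p$ exists for every $p\in(1/2,1)$. For any choice of global minimizers,
\[
u_p/\beta_p\to\sigma_\xi/\bar y\quad\text{strongly in }L^2(\D)\text{ as }p\to1 .
\]
\end{theorem}

\begin{proof}
By the maximum principle, $f+\xi\le u\bar y$ in $\D$ implies $y^u\le\bar y$. So large constant controls are feasible. The feasible set is weakly sequentially closed by \eqref{eq:weak} and Fatou's lemma. Hence minimizers exist.

For $\kappa>0$, the control $(\|f\|_\infty+\beta_p(\sigma_\xi+\kappa))/\bar y$ fails only if $\sup\xi/(\sigma_\xi+\kappa)>\beta_p$. This field has maximal variance less than one. By Borell--TIS, the control is feasible for $p$ close to one. Letting $\kappa\to0$ gives
\begin{equation}\label{eq:limsup}
\limsup_{p\to1}\|u_p/\beta_p\|_{L^2}\le\|\sigma_\xi\|_{L^2}/\bar y .
\end{equation}

Now let $u$ be feasible, and put $m=G_uf$ and $\sigma=\|G_u\xi(\cdot)\|$. The individual constraints give $\beta_p\sigma\le\bar y-m$, and $|m|\le C$ by \eqref{eq:Gu}. For $0\le\phi\in C_c^\infty(\D)$ we have $\int\xi\phi=\int G_u\xi\,(-\Delta\phi+u\phi)$. Taking norms in $\HH$ gives
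\[
\beta_p\Big\|\int\xi\phi\Big\|\le\int(\bar y-m)\,(|\Delta\phi|+u\phi)\le\bar y\int u\phi+C_\phi .
\]
In the last step we used $\int mu\phi=\int f\phi+\int m\Delta\phi$. The constant $C_\phi$ does not depend on $u$ or $p$.

Every weak limit point $v$ of $u_p/\beta_p$ thus satisfies $\bar y\int v\phi\ge\|\int\xi\phi\|$. Concentrating $\phi$ at Lebesgue points gives $v\ge\sigma_\xi/\bar y$ almost everywhere. Together with \eqref{eq:limsup}, this forces $v=\sigma_\xi/\bar y$ and convergence of the norms. The convergence is therefore strong.
\end{proof}

Spikes are not excluded pointwise, but any deviation from this profile carries a vanishing share of the cost.

\appendix
\section{Appendix}

\begin{lemma}\label{lem:rank}
Let $\mathcal Y$ be a family of maps from a fixed neighborhood of $T$ into $\HH$ that is bounded in $C^{1,\gamma}$ and compact in $C^1$. If every $Y\in\mathcal Y$ satisfies (R1) and (R2), then the maps $Z=Y/\|Y\|$ satisfy Assumption~\ref{ass} with a common $\Lambda$.
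\end{lemma}

\begin{proof}
By (R2) and compactness, $\|Y\|$ is uniformly bounded away from zero near $T$. This gives the two upper bounds on a smaller neighborhood. Suppose that the lower bound fails for every $\Lambda$. After passing to subsequences, there are $Y_n\to Y$ in $C^1$ and points $x_n\ne z_n$ converging to $x,z\in T$ with
\[
\|Z_n(x_n)-Z_n(z_n)\|/|x_n-z_n|\to0 .
\]
If $x\ne z$, then $Z(x)=Z(z)$, contrary to (R1). If $x=z$, a limit point $v$ of $(x_n-z_n)/|x_n-z_n|$ satisfies $Z'(x)v=0$. Then $Y'(x)v$ is a multiple of $Y(x)$, contrary to (R2).
\end{proof}

The second lemma is the known ordering of H\"usler--Reiss distributions by their variograms; see \cite{CS}. We include a short proof by Gaussian interpolation.

\begin{lemma}\label{lem:comp}
Let $Y^0,Y^1$ be centered Gaussian vectors in $\R^n$ with $\E(Y_i^0-Y_k^0)^2\le\E(Y_i^1-Y_k^1)^2$ for all $i,k$. Then, for $a_1,\dots,a_n>0$,
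\[
\E\max_ia_i\,e^{Y_i^0-\frac12\operatorname{Var}Y_i^0}\le\E\max_ia_i\,e^{Y_i^1-\frac12\operatorname{Var}Y_i^1}.
\]
\end{lemma}

\begin{proof}
Take $Y^0,Y^1$ independent, and put $Y^s=\sqrt{1-s}\,Y^0+\sqrt s\,Y^1$ and $v_i=a_i\exp(Y_i^s-\frac12\operatorname{Var}Y_i^s)$. Let $D=\operatorname{Cov}Y^1-\operatorname{Cov}Y^0$, and let $H(v)=(\sum_iv_i^q)^{1/q}$ with $q>1$. Its second derivatives satisfy $H_{ik}\le0$ for $i\ne k$, and $\sum_kv_kH_{ik}=0$ by homogeneity. Gaussian integration by parts gives
\[
\frac d{ds}\E H(v)=\frac12\sum_{i,k}D_{ik}\,\E[v_iv_kH_{ik}]
=-\frac14\sum_{i\ne k}(D_{ii}+D_{kk}-2D_{ik})\,\E[v_iv_kH_{ik}]\ge0 .
\]
Integrate over $s\in[0,1]$ and let $q\to\infty$.
\end{proof}

\end{document}
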